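\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\title{Conditional Gaussianity from Entropy Jumps, and Its Optimal Rate\\ under the Hadamard Transform of Regular Input}
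\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider random vectors with side information whose averaged conditional covariances are bounded and whose averaged conditional entropies are bounded below. We prove that the conditional laws become Gaussian with a nonrandom covariance, in mean relative entropy, if and only if the conditional entropy jump tends to zero and the squared prediction errors are uniformly integrable. This removes three hypotheses from the Main Theorem of Ma, Yao, Yuan and Zhang.

For the Hadamard transform of $N$ i.i.d.\ inputs we make the convergence uniform and quantitative. If the input has finite variance and finite Fisher information, then all $N$ outputs, each conditioned on its predecessors, become Gaussian uniformly. Suppose further that the input and its score have finite fourth moments, and that the density is twice weakly differentiable with a square integrable logarithmic Hessian. Then the mean relative entropy and relative Fisher information of every output are at most $C/N$. This order is attained for every such non-Gaussian input. For these inputs, the whole vector of $N$ prediction errors stays within bounded relative entropy of a product Gaussian law.
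\end{abstract}

\section{Introduction}

\subsection{Entropic Central Limit Theorem}

For a random vector $X$, let $h(X)$ be its differential entropy and let $D(X)$ be its relative entropy with respect to the Gaussian law of the same mean and covariance. Barron \cite{Barron} proved that $D$ tends to zero along normalized sums of i.i.d.\ variables of finite variance and finite entropy. For $N$ summands, the rate $O(1/N)$ was obtained under a Poincar\'e inequality in \cite{ABBN,JB}. Bobkov, Chistyakov and G\"otze \cite{BCG1,BCG2} obtained it under a fourth moment, both for relative entropy and for relative Fisher information, provided that these are eventually finite.

Throughout the paper we fix a dimension $d\ge1$ and a number $\lambda\in(0,1)$, and we put
\[
\mu=\sqrt{1-\lambda^2},\qquad \kappa=\lambda^4+\mu^4\in[\tfrac12,1).
\]
The \emph{entropy jump} of independent vectors $A,B$ is
\[
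\delta(A,B)=h(\lambda A+\mu B)-\lambda^2h(A)-\mu^2h(B)\ge0 .
\]
Carlen and Soffer \cite{CS} showed that a small jump forces a small value of $D$ when Fisher information and tails are controlled. Without extra assumptions this implication fails \cite{CFP}. For equal weights, El Fartass, Gavalakis and Kontoyiannis \cite{EGK} recently proved that a small jump always forces closeness to a Gaussian in total variation.

\subsection{Conditional Central Limit Theorem}\label{s12}

Ma, Yao, Yuan and Zhang \cite{MYYZ} brought the entropy jump method to conditional laws. As in their paper, $h(X|Y)$, $D(X|Y)$, $\Var(X|Y)$ and the Fisher information $J(X|Y)$ denote functionals of the conditional law, so they are random variables. A star marks an independent copy. Their Main Theorem \cite[Theorem 3.1]{MYYZ} concerns real variables $X_n$ with side information $Y_n$ such that $h_n=\E h(X_n|Y_n)$ converges and
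\begin{equation}\label{identity}
|h_{n+1}-h_n|=\E h(\lambda X_n+\mu X_n^*|Y_n,Y_n^*)-h_n .
\end{equation}
It uses four further hypotheses:
\begin{itemize}
\item[(H1)] $\Var(X_n|Y_n)\ge a>0$ almost surely;
\item[(H2)] $\sup_n\E J(X_n|Y_n)<\infty$;
\item[(H3)] the variables $(X_n-\E[X_n|Y_n])^2$ are uniformly integrable;
\item[(H4)] the variables $h(X_n|Y_n)$ are uniformly integrable.
\end{itemize}
Under (H1)--(H3), it states that $D(X_n|Y_n)\to0$ in probability and that $\Var(X_n|Y_n)-\E\Var(X_n|Y_n)\to0$ in $L^1$. If (H4) also holds, then $\E\Var(X_n|Y_n)\to\sigma^2>0$ and $h_n\to\frac12\log(2\pi e\sigma^2)$.

Later work has concentrated on the application to i.i.d.\ sums with side information. Ye, Yao, Yuan and Wang \cite{YYYW} showed that, under finite conditional variance, the entropic limit theorem for such sums holds exactly when the conditional entropy is finite at some stage. Their result for general sequences satisfying \eqref{identity} assumes a fixed independent Gaussian component. Ye and Yao \cite{YY} proved convergence in Fisher information for conditionally log-concave sums in $\R^d$.

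\subsection{Hadamard Compression}\label{s13}

The identity \eqref{identity} comes from a real analogue of Ar\i kan's polar transform \cite{Arikan}, which is used in analog compression \cite{HA,Yuan}. By a \emph{pair} $W=(X,Y)$ we mean a random vector $X$ in $\R^d$ and a random element $Y$ of a standard Borel space, such that $X$ has conditional densities $f(\cdot|y)$ with finite second moments and the \emph{prediction error}
\[
\eps=X-\E[X|Y]
\]
is square integrable. The side information $Y$ may be trivial. The two \emph{children} of $W$ are
\[
W^0=\big(\lambda X+\mu X^*,\ (Y,Y^*)\big),\qquad
W^1=\big(\mu X-\lambda X^*,\ (Y,Y^*,\lambda X+\mu X^*)\big).
\]
Iteration defines a \emph{descendant} $W^w$ of depth $n$ for each word $w\in\{0,1\}^n$. For a \emph{path} $\omega\in\Omega=\{0,1\}^\infty$ we write $W_n(\omega)=W^{\omega_1\cdots\omega_n}$.

Let $N=2^n$ and let $(X_i,Y_i)$, $i\le N$, be independent copies of $W$. Their Hadamard transform $\eta^n=(\eta^n_1,\dots,\eta^n_N)$ is defined by $\eta^0_1=X$ and
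\begin{equation}\label{hadamard}
\eta^{n+1}_{2k-1}=\lambda\eta^n_k+\mu\eta^{n*}_k,\qquad
\eta^{n+1}_{2k}=\mu\eta^n_k-\lambda\eta^{n*}_k .
\end{equation}
The usual transform has $\lambda^2=1/2$, and then $\kappa^n=1/N$. Each step in \eqref{hadamard} is invertible. Hence, by induction, $W^w$ is the output $\eta^n_k$ with side information $(\eta^n_{1:k-1},Y_{1:N})$, where $w$ lists the binary digits of $k-1$.

For $\lambda^2=1/2$, the word $0\cdots0$ gives the normalized sum. At the other end, the prediction error for $1\cdots1$ is the error of a Pitman-type estimator, whose asymptotics are governed by Fisher information (compare \cite{PS}). A general word mixes these two mechanisms.

For a scalar input with a fourth moment and an independent Gaussian component, \cite[Theorem 6.2]{MYYZ} gives asymptotic Gaussianity along almost every path. For the same inputs, \cite[Theorem 6.8]{MYYZ} states that the limiting variance and Fisher information are reciprocal on all paths. Its derivation uses the convergence of the entropies, which is verified there for almost all paths. A rate is given only for sums: it is $O(N^{-(s-64)/(s+64)+\epsilon})$, under moments of order $s>64$ of the conditional variance and Fisher information \cite[Theorem 4.5]{MYYZ}. We know of no earlier rate for general paths.

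\section{Paper Structure and Main Results}

Section \ref{s3} states our Main Theorem (Theorem \ref{main}), which has four parts.

Part (a) concerns arbitrary sequences of pairs with bounded covariance and entropy bounded below. It gives a necessary and sufficient condition for asymptotic Gaussianity. In particular, when the limit of $h_n$ is finite, all conclusions of \cite[Theorem 3.1]{MYYZ} hold without (H1), (H2) and (H4), and $D(X_n|Y_n)\to0$ holds in mean. The proof is in Section \ref{s4}.

Parts (b)--(d) concern descendants and are proved in Section \ref{s5}. Part (b) gives convergence in Fisher information, uniformly over all paths, for every input pair of finite Fisher information. Part (c) is our principal result. If the input is regular in the sense of Definition \ref{regular}, then every descendant of depth $n$ is within $C\kappa^n$ of Gaussianity, in relative entropy and in relative Fisher information. All inputs of \cite[Theorem 6.2]{MYYZ} are regular. Part (d) shows that the order $\kappa^n$ is attained for every regular input that is not already conditionally Gaussian with a nonrandom covariance.

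The difficulty in (c) is that neither distance contracts in one step. For example, if $\lambda^2=1/2$ and $Y$ is trivial, then passing from $W$ to $W^1$ preserves the relative Fisher information and increases the relative entropy by the entropy jump. The Key Lemma (Lemma \ref{key}) provides a second order functional that, once small, is contracted by both steps, with the optimal leading factor $\sqrt\kappa$. It combines two quantities, each of which obeys a one-sided averaging inequality. This is similar in spirit to the use of dual subadditive quantities in stochastic homogenization \cite{AKM}.

Section \ref{s6} returns to compression. The almost sure theorem of \cite{MYYZ} is extended to all inputs of finite variance and finite entropy. For regular input and $\lambda^2=1/2$, we show that the $N$ prediction errors are jointly within bounded relative entropy of independent Gaussians. Two examples show the role of the hypotheses.

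\section{Main Theorem and Key Lemma}\label{s3}

\subsection{Statement of the Main Theorem}

We write $|\cdot|$ for the Euclidean and Hilbert--Schmidt norms and $\preceq$ for the order on symmetric matrices. The letter $G$ denotes an independent standard Gaussian vector, and $\gamma$ denotes its law. For a pair $W$, put
\[
V(W)=\E\,\eps\eps^T,\qquad h(W)=\E h(X|Y),\qquad \Delta(W)=h(W^0)-h(W),
\]
the last being defined when $h(W)>-\infty$. We measure Gaussianity by
\[
\D(W)=\E\KL\big(\mathrm{Law}(\eps|Y)\,\|\,\N(0,V(W))\big)=\tfrac12\log\det(2\pi eV(W))-h(W).
\]
Thus $\D(W)\ge\E D(X|Y)$, and $\D(W)=0$ exactly when $\eps$ is Gaussian and independent of $Y$.

\begin{definition}\label{regular}
Let $\mathbb W^{j,1}$ be the Sobolev space of functions on $\R^d$ with integrable weak derivatives up to order $j$. The pair $W$ has \emph{finite Fisher information} if $f(\cdot|Y)\in\mathbb W^{1,1}$ almost surely and the score $\rho=-(\nabla f/f)(X|Y)$ is square integrable. We then set
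\[
J(W)=\E\rho\rho^T,\qquad \J(W)=\tr\big(V(W)J(W)\big)-d .
\]
The pair is \emph{regular} if $f(\cdot|Y)\in\mathbb W^{2,1}$ almost surely and
\[
M(W):=\E\big[|\eps|^4+|\rho|^4+|\psi|^2\big]<\infty,\qquad\text{where }\psi=\rho\rho^T-\frac{\nabla^2f}{f}(X|Y).
\]
\end{definition}

For a smooth positive density, $\psi$ is the Hessian of $-\log f$. Integration by parts gives $\E[\rho|Y]=0$ and $\E\rho\eps^T=I_d$, and for a regular pair it gives $\E\psi=J(W)$. It follows that $J(W)\succeq V(W)^{-1}$ and that $\J(W)=\E|V^{1/2}\rho-V^{-1/2}\eps|^2$ with $V=V(W)$. So $\J$ is the averaged relative Fisher information, and the Gaussian logarithmic Sobolev inequality gives
\begin{equation}\label{lsi}
0\le2\D(W)\le\J(W).
\end{equation}

\begin{theorem}[Main Theorem]\label{main}\leavevmode
\begin{itemize}
\item[(a)] Let $W_n=(X_n,Y_n)$ be any pairs, with prediction errors $\eps_n$, such that $\sup_n\tr V(W_n)<\infty$ and $\inf_nh(W_n)>-\infty$. Then $\D(W_n)\to0$ if and only if
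\[
\Delta(W_n)\to0\quad\text{and}\quad\{|\eps_n|^2\}\text{ is uniformly integrable}.
\]
In that case also $\E|\Cov(X_n|Y_n)-V(W_n)|\to0$.

\item[(b)] If a pair $W$ has finite Fisher information, then
\[
\lim_{n\to\infty}\ \max_{w\in\{0,1\}^n}\J(W^w)=0 .
\]
For every path $\omega$ there is $V_\infty(\omega)\succ0$ with $V(W_n(\omega))\downarrow V_\infty(\omega)$ and $J(W_n(\omega))\downarrow V_\infty(\omega)^{-1}$.

\item[(c)] For every $M_0<\infty$ there is $C=C(d,\lambda,M_0)$ with the following property. If $W$ is regular and $M(W)\le M_0$, then for all $n\ge0$ and all paths $\omega$,
\[
2\D(W_n(\omega))\le\J(W_n(\omega))\le C\kappa^n,\qquad
V(W_n(\omega))\preceq(1+C\kappa^n)V_\infty(\omega).
\]

\item[(d)] If $W$ is regular and $\D(W)>0$, then along the path $\omega=(1,1,\dots)$,
\[
\liminf_{n\to\infty}\kappa^{-n}\D(W_n(\omega))>0 .
\]
\end{itemize}
\end{theorem}

\begin{remark}
Let $d=1$, and assume only \eqref{identity}, (H3), and that $h_n$ has a finite limit $h_\infty$. Then $\Delta(W_n)\to0$, and (a) applies. It gives $\E D(X_n|Y_n)\to0$ and $\Var(X_n|Y_n)\to e^{2h_\infty}/(2\pi e)$ in $L^1$. Under (H2) and (H3), the limit is automatically finite by \eqref{lsi}. Hence (a) contains \cite[Theorem 3.1]{MYYZ}.
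\end{remark}

\begin{remark}
If $X=X_0+\sqrt a\,G$ with $a>0$ and $G$ independent of $(X_0,Y)$, then $\rho=a^{-1/2}\E[G|X,Y]$ and $\nabla^2f/f=a^{-1}\E[GG^T-I_d|X,Y]$. Such a pair is therefore regular when $\E|X_0|^4<\infty$. Student laws with more than four degrees of freedom are also regular, as are the densities proportional to $(1-x^2)_+^p$ with $p>3$. The constant in (c) comes in part from a compactness argument and is not explicit.
\end{remark}

The next proposition collects the facts about descendants that we need. The monotonicity statements are matrix forms of \cite[Lemma 6.6]{MYYZ}, and the other formulas are the usual rules for differentiating a marginal density. The proof is in Appendix \ref{app}.

\begin{proposition}\label{basic}
Let $\hat W=(\hat X,\hat Y)$ be a descendant of $W$ of depth $n$, built from copies $(X_i,Y_i)$ as in Section \ref{s13}, and let $\G=\sigma(\hat X,\hat Y)$. Then $\hat X=\sum_iv_iX_i$, where $v$ is orthogonal to the coefficient vectors of the other outputs and
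\[
\textstyle\sum_iv_i^2=1,\qquad\sum_iv_i^4=\kappa^n,\qquad\max_i|v_i|=\max(\lambda,\mu)^n .
\]
\begin{enumerate}
\item We have $V(\hat W)\preceq V(W)$. The variables $|\hat\eps|^2$, taken over all descendants of $W$, are uniformly integrable.
\item If $W$ has finite Fisher information, so does $\hat W$, and $\hat\rho=\E[R|\G]$ with $R=\sum_iv_i\rho_i$. Hence $J(\hat W)\preceq J(W)$, $\J(\hat W)\le\J(W)$ and $\E|R-\hat\rho|^2=\tr(J(W)-J(\hat W))$.
\item If $W$ is regular, so is $\hat W$, with $M(\hat W)\le48M(W)$ and
\[
\textstyle\hat\psi=\E\big[\sum_iv_i^2\psi_i\,\big|\,\G\big]-\Cov(R|\G).
\]
\item Let $u=\sqrt{f(\cdot|y)}$. If $W$ has finite Fisher information, then for almost every $y$ we have $u\in H^1(\R^d)$ and $\nabla u=-\frac12\rho u$. If $W$ is regular, then also $u\in H^2(\R^d)$ and $\nabla^2u=(\frac14\rho\rho^T-\frac12\psi)u$.
\end{enumerate}
\end{proposition}

\subsection{Key Lemma and its Proof}

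Let $W$ be regular. We compare its conditional laws with Gaussians of covariance $I_d$, and we leave the center of the comparison Gaussian free. Put
\[
r=\rho-\eps,\qquad P=\psi-I_d .
\]
For an $\R^d$-valued function $a=a(Y)\in L^4$, put
\[
z=r+a,\qquad Q=zz^T-P .
\]
Writing $S_+$ for the positive part of a symmetric matrix $S$, define
\[
\Phi(W,a)=\Big(\E\big[|P_+|^2+|Q_+|^2\big]\Big)^{1/2},\qquad\Phi(W)=\inf_a\Phi(W,a).
\]
We call $W$ \emph{normalized} if $V(W)\succeq I_d$ and $J(W)\succeq I_d$. In that case
\begin{equation}\label{normal}
\E|r|^2=\tr(J(W)-I_d)+\tr(V(W)-I_d)\ge|J(W)-I_d|=|\E P| .
\end{equation}

\begin{lemma}[Key Lemma]\label{key}
Let $W$ be regular and normalized, with $\Phi(W)<1$. Then each child $\hat W$ of $W$ satisfies
\[
\Phi(\hat W)\le\sqrt\kappa\,\Phi(W)+616\,\Phi(W)^{4/3}.
\]
\end{lemma}

We first recall some matrix facts. The map $S\mapsto S_+$ is the projection onto the positive semidefinite cone, so it is $1$-Lipschitz, and $|S_+|^2$ has gradient $2S_+$. The function
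\[
|S_+|=\max\{\langle S,T\rangle:\ T\succeq0,\ |T|\le1\}
\]
is convex, subadditive and nondecreasing for $\preceq$. Also $|S|^2=|S_+|^2+|(-S)_+|^2$.

Since $P+Q=zz^T\succeq0$, we have $|(-P)_+|\le|Q_+|$, $|(-Q)_+|\le|P_+|$ and $|z|^2\le|P_+|+|Q_+|$. Since also $a=\E[z|Y]$, it follows that
\begin{equation}\label{control}
\E|P|^2,\ \E|Q|^2\le\Phi(W,a)^2,\qquad\E|a|^4\le\E|z|^4\le2\Phi(W,a)^2 .
\end{equation}

The proof of the Key Lemma rests on two propositions. The first shows that $\E|r|^2$ is of second order in $\Phi$.

\begin{proposition}\label{coercive}
Every regular pair satisfies $\E|r|^2\le(17\,\Phi(W))^2$.
\end{proposition}

\begin{proof}
Fix a value of $Y$ and translate the conditional law so that it has mean zero. Let $g\ge0$ be the square root of its density with respect to $\gamma$. By Proposition \ref{basic}(4),
\[
\nabla g=-\tfrac12rg,\qquad\nabla^2g=(\tfrac14rr^T-\tfrac12P)g .
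\]
Let $\|\cdot\|$ be the norm of $L^2(\gamma)$ and put $\tau=\|\nabla^2g\|$. Write $g=g_0+b\cdot x+g_2$, where $g_0=\int g\,d\gamma$ and $b=\int\nabla g\,d\gamma$. The three terms are orthogonal. Together with two applications of the Gaussian Poincar\'e inequality, this gives
\[
g_0^2+|b|^2+\|g_2\|^2=1,\qquad\|g_2\|\le\|\nabla g_2\|\le\tau .
\]
Since $\E[r|Y]=0$, we have $0=\int g\nabla g\,d\gamma=g_0b+\int g\nabla g_2\,d\gamma$. Hence $g_0|b|\le\tau$.

We claim that $|b|\le4\tau$. This is clear if $\tau\ge1/4$ or $g_0\ge1/4$. Otherwise $|b|^2\ge7/8$, and the nonnegativity of $g$ gives the contradiction
\[
g_0\ge\int g(x)\operatorname{sgn}(b\cdot x)\,d\gamma\ge\sqrt{2/\pi}\,|b|-\tau>\tfrac14 .
\]
Therefore $\E[|r|^2|Y]=4\|\nabla g\|^2=4(|b|^2+\|\nabla g_2\|^2)\le68\tau^2$.

It remains to average over $Y$. For any $a$ we have $r=z-\E[z|Y]$, so $\E|r|^4\le16\E|z|^4$. By \eqref{control},
\[
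(\E\tau^2)^{1/2}\le\tfrac14(\E|r|^4)^{1/2}+\tfrac12(\E|P|^2)^{1/2}\le(\sqrt2+\tfrac12)\Phi(W,a)\le2\Phi(W,a).
\]
Since $4\cdot68\le17^2$, the proof is complete.
\end{proof}

The second proposition follows one step of the transform. Let $(\alpha,\beta)=(\lambda,\mu)$ if $\hat W=W^0$, and $(\alpha,\beta)=(\mu,-\lambda)$ if $\hat W=W^1$.

\begin{proposition}\label{step}
Let $W$ be regular and normalized, let $a(Y)\in L^4$, and let $\hat W$ be a child of $W$. Put $Z=\alpha z+\beta z^*$ and $\hat a=\E[Z|\hat Y]$. Then $\hat z:=\hat r+\hat a$ equals $\E[Z|\G]$, and
\[
\Phi(\hat W,\hat a)\le\sqrt\kappa\,\Phi(W,a)+2\E|z|^2 .
\]
\end{proposition}

\begin{proof}
Write $\phi=\Phi(W,a)$, $s=\E|z|^2$ and $R=\alpha\rho+\beta\rho^*$. The difference $Z-R$ equals $-\hat X$ plus a function of $(Y,Y^*)$. By Proposition \ref{basic}(2), $\E[Z|\G]-\hat r$ is therefore a function of $\hat Y$. Conditioning on $\hat Y$ shows that this function is $\hat a$.

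Since $Z-R$ is $\G$-measurable, we also have $\Cov(R|\G)=\Cov(Z|\G)$. Put $\bar P=\alpha^2P+\beta^2P^*$ and $\bar Q=\alpha^2Q+\beta^2Q^*$. Proposition \ref{basic}(3) gives
\begin{align*}
\hat P&=\E[\bar P|\G]-\Cov(Z|\G)\preceq\E[\bar P|\G],\\
\hat Q&=\hat z\hat z^T-\hat P=\E[ZZ^T-\bar P\,|\,\G]=\E\big[\bar Q+\alpha\beta(zz^{*T}+z^*z^T)\,\big|\,\G\big].
\end{align*}
The cross term has $L^2$ norm at most $2|\alpha\beta|s\le s$. By the inequalities of Jensen and Minkowski,
\begin{equation}\label{jensen}
\Phi(\hat W,\hat a)\le\Big(\E\big[|\bar P_+|^2+|\bar Q_+|^2\big]\Big)^{1/2}+s .
\end{equation}

Positive parts of independent centered variables are not orthogonal. We recover the cancellation by treating $P$ and $Q$ together. Let
\[
\Gamma(S,T)=|(S+T)_+|^2-|S_+|^2-|T_+|^2 .
\]
Then $\Gamma(S,T)+\Gamma(-S,-T)=2\langle S,T\rangle$. Moreover $|\nabla_S\Gamma|=2|(S+T)_+-S_+|\le2|T|$, and likewise $|\nabla_T\Gamma|\le2|S|$. Since $Q=-P+zz^T$, changing one argument at a time gives
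\[
\Gamma(\alpha^2Q,\beta^2Q^*)\le\Gamma(-\alpha^2P,-\beta^2P^*)+2\alpha^2\beta^2\big(|z|^2|Q^*|+|z^*|^2|P|\big).
\]
Add $\Gamma(\alpha^2P,\beta^2P^*)$ to both sides and take expectations. By independence and \eqref{control},
\[
\E\big[|\bar P_+|^2+|\bar Q_+|^2\big]\le\kappa\phi^2+2\alpha^2\beta^2\big(|\E P|^2+2s\phi\big).
\]
By \eqref{normal}, $|\E P|\le\E|r|^2\le s$. Also $2\alpha^2\beta^2\le\frac12$ and $2\sqrt\kappa\ge1$. So the right side is at most $(\sqrt\kappa\,\phi+s)^2$, and \eqref{jensen} finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{key}]
The error term in Proposition \ref{step} contains $\E|a|^2$, which may be of first order in $\Phi(W,a)$. We reduce it by recentering only where $a$ is small.

Choose $\phi\in(\Phi(W),1]$ and $a$ with $\Phi(W,a)\le\phi$. Put $\theta=\phi^{1/3}$ and $a'=a\mathbf 1_{\{|a|>\theta\}}$, and let $z',Q'$ correspond to $a'$. On $\{|a|>\theta\}$ we have $Q'=Q$. On the complement,
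\[
Q'=Q-ar^T-ra^T-aa^T\preceq Q-ar^T-ra^T .
\]
Hence $|Q'_+|\le|Q_+|+2\theta|r|$ everywhere. By Proposition \ref{coercive} and \eqref{control},
\begin{gather*}
\Phi(W,a')\le\phi+34\,\theta\phi=\phi+34\,\phi^{4/3},\\
\E|z'|^2=\E|r|^2+\E|a'|^2\le289\phi^2+\theta^{-2}\E|a|^4\le291\phi^{4/3}.
\end{gather*}
Proposition \ref{step}, applied to $a'$, gives $\Phi(\hat W)\le\sqrt\kappa\,\phi+616\phi^{4/3}$. Now let $\phi\downarrow\Phi(W)$.
\end{proof}

\section{Asymptotic Gaussianity Measured by Entropy}\label{s4}

This section proves Theorem \ref{main}(a). Let $\mathcal P_2$ be the space of laws on $\R^d$ with finite second moment, under the quadratic Wasserstein distance. Put $h_\Sigma=\frac12\log\det(2\pi e\Sigma)$.

For independent $A,B$ with finite second moments and finite entropies, we use the following known facts. They follow from de Bruijn's identity and Stam's inequality; see \cite{CS} and \cite[Theorems 1.1--1.3]{EGK}.
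\begin{itemize}
\item[(F1)] $\delta(A,B)\ge0$, with equality only if $A$ and $B$ are Gaussian with the same covariance.
\item[(F2)] $\delta(A+G,B+G^*)\le\delta(A,B)$, and $h(A+\sqrt s\,G)\downarrow h(A)$ as $s\downarrow0$.
\end{itemize}
We also use two semicontinuity properties.
\begin{itemize}
\item[(F3)] Entropy is upper semicontinuous on $\mathcal P_2$. If densities $p_n$ are bounded by a constant $K$ and converge to $p$ in $L^1$, then $\liminf h(p_n)\ge h(p)$.
\end{itemize}
The first is the lower semicontinuity of $\KL(\cdot\|\gamma)$. The second is Fatou's lemma for $-p_n\log(p_n/K)\ge0$. Together they show that $\nu\mapsto h(\nu*\gamma)$ is continuous on $\mathcal P_2$.

The following lemma replaces the Fisher information bound (H2). When $\lambda^2=1/2$, its first step also follows from \cite[Theorem 1.4]{EGK}. We give a direct argument for all $\lambda$.

\begin{lemma}\label{upgrade}
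Let $A_n,B_n$ be independent, with entropies bounded below. Suppose that both laws converge in $\mathcal P_2$ to $\N(0,\Sigma)$ with $\Sigma\succ0$, and that $\delta(A_n,B_n)\to0$. Then $h(A_n)\to h_\Sigma$ and $h(B_n)\to h_\Sigma$.
\end{lemma}

\begin{proof}
By passing to subsequences and exchanging $\lambda$ with $\mu$ if needed, we may assume that $h(A_n)\ge h(B_n)$. Put $S_n=\lambda A_n+\mu B_n$, and let $(B,S)$ be the Gaussian limit in law of $(B_n,S_n)$.

\emph{Step 1: $A_n$ converges in total variation.} The mutual information satisfies
\[
I(B_n;S_n)=h(S_n)-h(A_n)-d\log\lambda\le-d\log\lambda+o(1)=I(B;S)+o(1).
\]
For $0<\tau\le1$, let $[b]$ be the point of $\tau\mathbb Z^d$ obtained by rounding down the coordinates of $b$. Mutual information is weakly lower semicontinuous. Hence the chain rule gives
\[
\limsup_nI(B_n;S_n\,|\,[B_n])\le\iota(\tau):=I(B;S)-I([B];S),
\]
and $\iota(\tau)\to0$ as $\tau\to0$.

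Let $B_n'$ be a conditionally independent copy of $B_n$ given $[B_n]$, and put $T_n=(B_n-B'_n)/\tau\in[-1,1]^d$. Let $p_n$ be the density of $\lambda A_n$ and set
\[
m_n(s)=\|p_n(\cdot-\mu\tau s)-p_n\|_{L^1}.
\]
This function is continuous, even and subadditive. Pinsker's inequality and the triangle inequality give $\E m_n(T_n)\le2\sqrt{2I(B_n;S_n|[B_n])}$. Put $\theta=6\sqrt{\iota(\tau)}+\tau$. By Markov's inequality, for large $n$ the set
\[
F_n=\{s\in[-1,1]^d:\ m_n(s)\le\theta\}
\]
satisfies $\P(T_n\in F_n)\ge1/2$.

Let $H$ denote discrete entropy. Conditioning on $B_n'$ gives
\[
h(T_n)\ge h(B_n)-\big(H([B_n])+d\log\tau\big).
\]
The term in parentheses is the entropy of the density obtained by averaging that of $B_n$ over the grid cubes. Its second moment is bounded uniformly in $n$ and $\tau$, so this entropy is uniformly bounded above. Thus the relative entropy of $T_n$ with respect to the uniform law on $[-1,1]^d$ is at most a constant $K$ that does not depend on $n$ or $\tau$. By data processing for the event $F_n$, the Lebesgue measure of $F_n$ is at least $c_0=\frac14e^{-2K}$ for large $n$.

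Suppose that $s_1,\dots,s_k\in[-1,1]^d$ satisfy $m_n(s_i-s_j)>2\theta$ for $i\ne j$. Then the sets $s_i+F_n$ are disjoint subsets of $[-2,2]^d$, so $k\le4^d/c_0$. For a maximal such family, every value of $m_n$ on $[-1,1]^d$ is within $2\theta$ of some $m_n(s_i)$. These values form an interval containing $0$, because the cube is connected. Therefore
\[
\sup_{s\in[-1,1]^d}m_n(s)\le4^{d+1}\theta/c_0 .
\]
Let $k_\tau$ be a continuous probability density supported in $[-\mu\tau,\mu\tau]^d$. The last bound gives $\|p_n-p_n*k_\tau\|_{L^1}\le4^{d+1}\theta/c_0$. If $p$ is the density of $\N(0,\lambda^2\Sigma)$, then $p_n*k_\tau\to p*k_\tau$ pointwise, and hence in $L^1$ by Scheff\'e's lemma. Letting $n\to\infty$ and then $\tau\to0$, we obtain $p_n\to p$ in $L^1$.

\emph{Step 2: the entropies converge.} Write $\min(p_n,p)=(1-t_n)q_n$, where $q_n$ is a probability density and $t_n\to0$. Let $C_n$ have density $q_n$ and be independent of $B_n$. Entropy is concave and does not decrease under convolution, so
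\[
h(S_n)\ge(1-t_n)h(C_n+\mu B_n)+t_nh(\mu B_n).
\]
The densities of $C_n+\mu B_n$ are uniformly bounded and converge in $L^1$ to that of $\N(0,\Sigma)$. By (F3), $\liminf h(S_n)\ge h_\Sigma$. Since $\delta(A_n,B_n)\to0$, this gives
\[
\liminf\big(\lambda^2h(A_n)+\mu^2h(B_n)\big)\ge h_\Sigma .
\]
Each of the two entropies has upper limit at most $h_\Sigma$, so both converge to it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Every limit point of $V(W_n)$ is positive definite, because $h(W_n)$ is bounded below.

\emph{Necessity.} Since $V(W^0)=V(W)$, we have $0\le\Delta(W_n)\le\D(W_n)\to0$. Along any subsequence with $V(W_n)\to\Sigma$, Pinsker's inequality shows that $\eps_n$ converges in law to $\N(0,\Sigma)$. The second moments converge as well, so $|\eps_n|^2$ is uniformly integrable along that subsequence. Every subsequence has such a further subsequence, and hence the whole family is uniformly integrable.

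\emph{Sufficiency.} It is enough to prove the conclusions along a further subsequence of any given subsequence. Put
\[
\nu_n=\mathrm{Law}(\eps_n|Y_n),\qquad H_n=h(\nu_n),\qquad\delta_n=\delta(\nu_n,\nu_n^*).
\]
By the de la Vall\'ee Poussin criterion, $\sup_n\E\Psi(|\eps_n|^2)<\infty$ for some continuous superlinear $\Psi\ge0$. The sets $\{\nu:\int\Psi(|x|^2)\,d\nu\le K\}$ are compact in $\mathcal P_2$, so the random elements $\nu_n$ are tight. The variables $H_n$ are bounded in $L^1$, since their positive parts are controlled by the conditional second moments and their means are bounded below. Finally $\E\delta_n=\Delta(W_n)\to0$. Passing to a subsequence and using Skorokhod's representation, we may assume that
\[
(\nu_n,H_n,\nu_n^*,H_n^*,\delta_n)\to(\nu,H_\infty,\nu^*,H_\infty^*,0)\quad\text{almost surely},
\]
where $\nu,\nu^*$ are i.i.d.\ and $H_\infty,H_\infty^*$ are finite.

By (F2) and (F3), $\delta(\nu*\gamma,\nu^**\gamma)=0$. By (F1), after dividing characteristic functions by that of $\gamma$, the laws $\nu$ and $\nu^*$ are centered Gaussians with the same covariance $\Sigma$. They are independent, so $\Sigma$ is nonrandom. Uniform integrability now gives $\Cov(\nu_n)\to\Sigma$ in $L^1$. In particular $V(W_n)\to\Sigma\succ0$, and the assertion about covariances follows. Lemma \ref{upgrade}, applied to each realization, gives $H_n\to h_\Sigma$ almost surely.

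It remains to control the lower tail of $H_n$. The inequality $h(\lambda A+\mu B)\ge h(\mu B)$ gives
\[
\delta_n\ge\lambda^2(H_n^*-H_n)+d\log\mu .
\]
Put $K=h_\Sigma-1+d\lambda^{-2}\log\mu$. Since $\delta_n\ge0$, independence yields
\[
\Delta(W_n)\ge\lambda^2\,\P(H_n^*\ge h_\Sigma-1)\,\E(K-H_n)_+ .
\]
Thus $\E(K-H_n)_+\to0$. Fatou's lemma for $\max(H_n,K)$ then gives $\liminf\E H_n\ge h_\Sigma$, and so $\D(W_n)\to0$.
\end{proof}

\section{Asymptotic Gaussianity Measured by Fisher Information}\label{s5}

\subsection{Convergence along Every Path}

On a given path, we do not know in advance that the entropies converge. The Fisher information does converge, because it is monotone. We exploit this with Le Cam's local asymptotic normality and the argument of the Bernstein--von Mises theorem; see \cite[Chapters 7 and 10]{vdV} for these ideas.

Suppose that $W_n$ is a descendant of a pair $U_n$ of finite Fisher information. Let $f$ be the conditional density of $U_n$, and let $(X_i,Y_i)$ be the copies of $U_n$ from which $W_n$ is built. For $t\in\R^d$, put
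\[
R_n=\sum_iv_i\rho_i,\qquad L_n=\prod_i\frac{f(X_i-v_it|Y_i)}{f(X_i|Y_i)} .
\]
For a matrix $\Theta\succ0$, consider the condition
\begin{equation}\label{lan}
R_n\Rightarrow\N(0,\Theta),\qquad\log L_n-t\cdot R_n+\tfrac12t^T\Theta t\to0\ \text{ in probability}.
\end{equation}

\begin{lemma}\label{lanlemma}
Suppose that the depth of $W_n$ below $U_n$ tends to infinity. Then \eqref{lan} holds for every $t$ in each of the following cases:
\begin{itemize}
\item[(i)] $U_n=U$ is fixed and $\Theta=J(U)$;
\item[(ii)] the $U_n$ are regular, $\sup_nM(U_n)<\infty$ and $J(U_n)\to\Theta$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $u=\sqrt f$, and take norms in $L^2(dx\otimes\P_Y)$. By Proposition \ref{basic}(4),
\[
\|u(\cdot-s)-u-\tfrac12(s\cdot\rho)u\|=o(|s|)\quad\text{as }s\to0,\text{ uniformly in }n.
\]
In case (i) this follows from the continuity of translations in $L^2$, applied to $\nabla u$. In case (ii) the left side is at most $\frac12|s|^2\|\nabla^2u\|$.

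Put $\zeta_i=2\big(u(X_i-v_it|Y_i)/u(X_i|Y_i)-1\big)$. Since $\max_i|v_i|\to0$, we obtain
\[
\sum_i\E(\zeta_i-v_i\,t\cdot\rho_i)^2\to0,\qquad
\sum_i\E\zeta_i=-\sum_i\|u(\cdot-v_it)-u\|^2\to-\tfrac14t^T\Theta t .
\]
In both cases the array $(v_i\rho_i)$ satisfies Lindeberg's condition. Hence $R_n\Rightarrow\N(0,\Theta)$ and, in probability,
\[
\sum_i\zeta_i-t\cdot R_n\to-\tfrac14t^T\Theta t,\qquad\sum_i\zeta_i^2\to t^T\Theta t,\qquad\max_i|\zeta_i|\to0 .
\]
The claim follows from $\log L_n=2\sum_i\log(1+\zeta_i/2)=\sum_i\zeta_i-\frac14\sum_i\zeta_i^2+o_\P(1)$.
\end{proof}

\begin{proposition}\label{bvm}
Let $W_n=(\hat X_n,\hat Y_n)$ be pairs with $\{|\hat\eps_n|^2\}$ uniformly integrable and $J(W_n)\to\Theta\succ0$. Suppose that for each $t\in\R^d$ we can write $W_n$ as a descendant of a pair $U_n$ such that $J(U_n)\to\Theta$ and \eqref{lan} holds. Then $V(W_n)\to\Theta^{-1}$, and hence $\J(W_n)\to0$.
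\end{proposition}

\begin{proof}
Let $f_n$ and $\hat\rho_n$ be the conditional density and the score of $W_n$, and let $\G_n=\sigma(\hat X_n,\hat Y_n)$. Put
\[
\ell_n(t)=\frac{f_n(\hat X_n-t|\hat Y_n)}{f_n(\hat X_n|\hat Y_n)},\qquad
E_n(t)=\exp\big(t\cdot\hat\rho_n-\tfrac12t^T\Theta t\big).
\]
Fix $t$. By Proposition \ref{basic}(2), $\E|R_n-\hat\rho_n|^2\to0$. Hence $\hat\rho_n\Rightarrow\N(0,\Theta)$, and $L_n-E_n(t)\to0$ in probability. We have $\E L_n\le1$, and the limit law of $L_n$ has mean one. Therefore $\E L_n\to1$ and $\{L_n\}$ is uniformly integrable.

Shifting every $X_i$ by $v_it$ shifts $\hat X_n$ by $t$ and leaves $\hat Y_n$ unchanged. The absolutely continuous part of the shifted law has density $L_n$. The absolutely continuous part of its restriction to $\G_n$ has density $\ell_n(t)$. Thus $\ell_n(t)\ge\E[L_n|\G_n]$. As $\E\ell_n(t)\le1$, the difference tends to zero in $L^1$.

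On the $\G_n$-measurable event $\{|\hat\rho_n|\le K\}$, the variable $E_n(t)$ is bounded. It follows that
\[
\E\big[|\ell_n(t)-E_n(t)|\,\mathbf 1_{\{|\hat\rho_n|\le K\}}\big]\to0\qquad\text{for all }t\text{ and }K .
\]
This statement no longer involves $U_n$, and the expectation is at most $1+e^{K|t|}$. By dominated convergence and the tightness of $\hat\rho_n$,
\begin{equation}\label{local}
\int_{\mathcal B}|\ell_n(t)-E_n(t)|\,dt\to0\quad\text{in probability, for every ball }\mathcal B .
\end{equation}

Let $\hat X_n'$ be a conditionally independent copy of $\hat X_n$ given $\hat Y_n$. Given $\G_n$, the vector $\hat X_n-\hat X_n'$ has density proportional to $\ell_n$. The law $\N(\Theta^{-1}\hat\rho_n,\Theta^{-1})$ has density proportional to $E_n$, and $\int_{\mathcal B}E_n$ is bounded away from zero in probability. By \eqref{local}, the total variation distance between these two laws, each conditioned on $\mathcal B$, tends to zero in probability. By Chebyshev's inequality, both laws give uniformly small expected mass to the complement of a large centered ball. So the distance between the unconditioned laws also tends to zero in probability.

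Consequently $\hat X_n-\hat X_n'\Rightarrow\N(0,2\Theta^{-1})$. This vector is centered, has covariance $2V(W_n)$, and has uniformly integrable square. Hence $V(W_n)\to\Theta^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Fix $\omega$ and write $W_n=W_n(\omega)$. The matrices $J(W_n)$ decrease to a limit $\Theta\succeq V(W)^{-1}$. Fix $t$. For each $m$, Lemma \ref{lanlemma}(i) gives \eqref{lan} with ancestor $W_m$ and matrix $J(W_m)$. If $m(n)\to\infty$ slowly enough, then \eqref{lan} holds with $U_n=W_{m(n)}$ and matrix $\Theta$. Proposition \ref{bvm} gives $V(W_n)\downarrow\Theta^{-1}=:V_\infty(\omega)$.

The functions $\omega\mapsto\J(W_n(\omega))$ are continuous on the compact space $\Omega$ and decrease to zero at every point. By Dini's theorem they converge uniformly.
\end{proof}

\subsection{Rate of Convergence}

We first make the convergence uniform over the input.

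\begin{lemma}\label{uniform}
For every $M_0<\infty$, the supremum of $\J(W^w)$ over all regular $W$ with $M(W)\le M_0$ and all $w\in\{0,1\}^n$ tends to zero as $n\to\infty$.
\end{lemma}

\begin{proof}
The supremum is nonincreasing in $n$. If the lemma fails, there is $c>0$ such that for each $j$ some such input has a descendant of depth $j^2$ with $\J\ge c$. Cut the corresponding word into $j$ blocks of length $j$. Across one of the blocks, $\tr J$ drops by at most $\sqrt{M_0}/j$. Let $U_j$ and $W_j$ be the pairs at the beginning and at the end of that block.

Then $\J(W_j)\ge c$. Both pairs satisfy $M\le48M_0$ and $M_0^{-1/2}I_d\preceq J\preceq M_0^{1/2}I_d$. Along a subsequence, $J(U_j)$ and $J(W_j)$ have a common positive definite limit. Lemma \ref{lanlemma}(ii) and Proposition \ref{bvm} give $\J(W_j)\to0$ along that subsequence, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(c)]
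Fix $\omega$ and put $\Sigma=V_\infty(\omega)$. Since $J(W)^{-1}\preceq\Sigma\preceq V(W)$, both $\Sigma$ and $\Sigma^{-1}$ have operator norm at most $\sqrt{M_0}$. Replace $X$ by $\Sigma^{-1/2}X$. This operation commutes with taking children and preserves $\D$ and $\J$. The new input has $M\le M_0^2$.

By part (b), every $W_n=W_n(\omega)$ is now normalized. Let $e_n$ be the value of $\E|r|^2$ for $W_n$, and put $\phi_n=\Phi(W_n)$. By \eqref{normal},
\[
\J(W_n)=e_n+\tr\big((V(W_n)-I_d)(J(W_n)-I_d)\big),
\]
and hence
\begin{equation}\label{compare}
e_n\le\J(W_n)\le e_n+e_n^2,\qquad V(W_n)\preceq(1+e_n)I_d .
\end{equation}

\emph{Step 1: $\phi_n$ becomes small.} Start at depth $m$ with $a=0$ and apply Proposition \ref{step} repeatedly. The initial $z=r$ is centered. Each new $\hat z=\E[\alpha z+\beta z^*|\G]$ is then centered and satisfies $\E|\hat z|^2\le\E|z|^2$. So every error term is at most $2e_m$, and
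\[
\phi_{2m}\le\kappa^{m/2}\Phi(W_m,0)+\frac{2\J(W_m)}{1-\sqrt\kappa}.
\]
Since $M(W_m)\le48M_0^2$, the quantity $\Phi(W_m,0)$ is bounded in terms of $d$ and $M_0$. By Lemma \ref{uniform}, there is $n_0=n_0(d,\lambda,M_0)$ such that
\[
616\,\phi_{n_0}^{1/3}\le\tfrac12(1-\sqrt\kappa).
\]

\emph{Step 2: iteration.} Put $q=\frac12(1+\sqrt\kappa)<1$. The Key Lemma and induction give $\phi_{n+1}\le q\phi_n$ for $n\ge n_0$, so $\phi_{n_0+j}\le q^j$. Inserting this bound into the Key Lemma once more, we obtain
\[
\phi_n\le\kappa^{(n-n_0)/2}\prod_{j\ge0}\big(1+616\,\kappa^{-1/2}q^{j/3}\big),\qquad n\ge n_0 .
\]
The product converges. Proposition \ref{coercive} gives $e_n\le C\kappa^n$ for $n\ge n_0$. For $n<n_0$ we use $e_n\le\J(W)\le M_0$ and enlarge $C$. Now \eqref{compare} and \eqref{lsi} give the result.
\end{proof}

\subsection{Optimality of the Rate}

\begin{proof}[Proof of Theorem \ref{main}(d)]
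We use the following property of $\mathbb W^{2,1}$. For a fixed direction, the restriction of $f(\cdot|y)$ to almost every line in that direction has a $C^1$ version with locally absolutely continuous derivative.

\emph{Step 1: $\psi$ is not constant.} Suppose that $\psi=\Theta:=J(W)$ almost surely. On almost every line in a given direction, $\log f(\cdot|y)$ is then quadratic on each interval where $f(\cdot|y)>0$. So $f(\cdot|y)$ cannot tend to zero at a finite endpoint of such an interval. It is therefore either zero on the whole line or positive on the whole line. Hence
\[
f(x+t|y)f(x-t|y)=e^{-t^T\Theta t}f(x|y)^2\quad\text{for almost all }(x,t,y).
\]
Integrating in $x$ shows that the difference of two independent samples from $f(\cdot|y)$ has law $\N(0,2\Theta^{-1})$. By Cram\'er's decomposition theorem, $f(\cdot|y)$ is Gaussian with covariance $\Theta^{-1}$. Thus $\D(W)=0$, contrary to the hypothesis. We may therefore fix a vector $t$ for which $t^T\psi t$ is not almost surely constant.

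\emph{Step 2: a second difference fluctuates.} Put
\[
\chi(s)=\log\frac{f(X+st|Y)f(X-st|Y)}{f(X|Y)^2},
\]
with $\chi(s)=0$ if the numerator vanishes. As $s\to0$, $\chi(s)/s^2\to-t^T\psi t$ in probability. So there are $0<c_1<c_2$ and $p>0$ such that
\[
\P\big(c_1s^2\le|\chi(s)-\chi^*(s)|\le c_2s^2\big)\ge p\quad\text{for all small }s\ne0 .
\]
Let $v$ be the coefficient vector of the last output at depth $n$. Put $\Lambda_n=\sum_i\chi_i(v_i)$, where $\chi_i$ is formed from $(X_i,Y_i)$. The numbers $b_i=\kappa^{-n/2}v_i^2$ satisfy $\sum_ib_i^2=1$, and $\max_ib_i\to0$ because $\max(\lambda,\mu)^4<\kappa$. Since $1-\cos x\ge x^2/4$ for $|x|\le1$, for large $n$ we have
\begin{equation}\label{anti}
\big|\E\exp(\mathrm i\kappa^{-n/2}\Lambda_n)\big|^2\le\prod_i\big(1-\tfrac14pc_1^2b_i^2\big)\le e^{-pc_1^2/4}<1 .
\end{equation}

\emph{Step 3: comparison with the Gaussian.} Write $W_n=(\hat X_n,\hat Y_n)$ for $W_n(1,1,\dots)$, with conditional density $f_n$, and put $V_n=V(W_n)$. Suppose that $\D(W_n)=o(\kappa^n)$ along a subsequence. Let $g_n(\cdot|y)$ be the Gaussian density with covariance $V_n$ and the same mean as $f_n(\cdot|y)$. Let $\mathbb Q_n$ be obtained from the law of $(\hat X_n,\hat Y_n)$ by replacing $f_n$ with $g_n$. Relative entropy dominates squared Hellinger distance, so
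\[
\E_{\mathbb Q_n}\big(\sqrt{f_n/g_n}-1\big)^2\le\D(W_n).
\]
Hence $\kappa^{-n/2}\log(f_n/g_n)(\hat X_n|\hat Y_n)\to0$ in $\mathbb Q_n$-probability.

The shifts of $\mathbb Q_n$ by $\pm t$ in the first coordinate have densities with respect to $\mathbb Q_n$. Their second moments equal $\exp(t^TV_n^{-1}t)\le\exp(t^TJ(W)t)$. By the Cauchy--Schwarz inequality, the same convergence holds at the points $\hat X_n\pm t$. By Pinsker's inequality, all three convergences also hold under the true law.

On this path $\hat Y_n$ contains all the other outputs, so
\[
\frac{f_n(\hat X_n\pm t|\hat Y_n)}{f_n(\hat X_n|\hat Y_n)}=\prod_i\frac{f(X_i\pm v_it|Y_i)}{f(X_i|Y_i)} .
\]
With probability tending to one all these factors are positive, and we obtain
\[
\Lambda_n=-t^TV_n^{-1}t+o_\P(\kappa^{n/2}).
\]
The left side of \eqref{anti} then tends to one along the subsequence, which is a contradiction.
\end{proof}

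\section{Hadamard Compression for Continuous Input}\label{s6}

\subsection{Input of Finite Entropy}

Give $\Omega$ the law of fair coin tosses. The next result removes the Gaussian component and the fourth moment from \cite[Theorem 6.2]{MYYZ}. The martingale argument is the one used there, and it goes back to \cite{Arikan}.

\begin{theorem}\label{finiteentropy}
Let $W$ be a pair with $h(W)>-\infty$. For almost every $\omega$, we have $\D(W_n(\omega))\to0$, and the conditional covariance of $W_n(\omega)$ converges in $L^1$ to a positive definite matrix that depends only on $\omega$. Moreover,
\[
2^{-n}\sum_{w\in\{0,1\}^n}\D(W^w)\to0 .
\]
\end{theorem}

\begin{proof}
The chain rule and orthogonality give $h(W^0)+h(W^1)=2h(W)$. Thus $h(W_n(\omega))$ is a martingale, and it is bounded above by $h_{V(W)}$. It converges almost surely to a finite limit. Its increments have absolute value $\Delta(W_n(\omega))$, which therefore tends to zero. The almost sure statements follow from Theorem \ref{main}(a) and Proposition \ref{basic}(1).

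For the average, let $U_s=(X+\sqrt s\,G,Y)$, which has finite Fisher information. Revealing all the added noise vectors can only decrease the averaged conditional covariance, so $V(W^w)\preceq V(U_s^w)$. The entropies of the descendants of depth $n$ average to that of the input. Hence
\[
2^{-n}\sum_w\D(W^w)\le2^{-n}\sum_w\D(U_s^w)+h(U_s)-h(W).
\]
Let $n\to\infty$, using Theorem \ref{main}(b) and \eqref{lsi}. Then let $s\downarrow0$, using (F2) and monotone convergence.
\end{proof}

\subsection{Joint Law of the Prediction Errors}

A successive decoder predicts each output from its predecessors. Its errors and their covariances are
\[
\eps^n_k=\eta^n_k-\E[\eta^n_k|\eta^n_{1:k-1},Y_{1:N}],\qquad V^n_k=\Cov(\eps^n_k).
\]
The rate $1/N$ is just strong enough to be summed over a whole block.

\begin{corollary}
Let $\lambda^2=1/2$, and let $W$ be regular with $M(W)\le M_0$. There is $C=C(d,M_0)$ such that for all $N=2^n$ and all nonempty $S\subset\{1,\dots,N\}$,
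\[
\KL\Big(\mathrm{Law}\big((\eps^n_k)_{k\in S}\big)\,\Big\|\,\bigotimes_{k\in S}\N(0,V^n_k)\Big)\le\frac{C|S|}{N}.
\]
Moreover,
\[
0\le\sum_{k=1}^N\tfrac12\log\det(2\pi eV^n_k)-Nh(W)\le C .
\]
\end{corollary}

\begin{proof}
The relative entropy equals $\sum_{k\in S}\frac12\log\det(2\pi eV_k^n)-h((\eps^n_k)_{k\in S})$. The errors before position $k$ are functions of $(\eta^n_{1:k-1},Y_{1:N})$. By the chain rule, and because conditioning reduces entropy,
\[
h\big((\eps^n_k)_{k\in S}\big)\ge\sum_{k\in S}\E h(\eta^n_k|\eta^n_{1:k-1},Y_{1:N}).
\]
So the relative entropy is at most the sum of $\D(W^w)$ over the $|S|$ corresponding words. The expression in the second assertion equals $\sum_w\D(W^w)$. Both bounds follow from Theorem \ref{main}(c).
\end{proof}

For regular input, any $o(N)$ of the prediction errors are thus asymptotically independent Gaussians in total variation. When $d=1$, the conditional entropy of every output determines its mean square prediction error up to a factor $1+O(1/N)$. Choosing positions by conditional entropy, as in the compression scheme discussed in \cite{MYYZ}, therefore agrees with choosing them by prediction error up to that factor.

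\subsection{Two Examples on the Hypotheses}

In both examples $d=1$ and $\lambda^2=1/2$.

\begin{example}
Finite Fisher information cannot be replaced by finite entropy in Theorem \ref{main}(b), even if $\J$ is replaced by $\D$. Let $X$ be uniform on $[0,1]$, with $Y$ trivial. Given all the other outputs, the last output is uniform on an interval. Hence $\D(W^{1\cdots1})\ge\frac12\log(\pi e/6)>0$ at every depth. In particular, exceptional paths do occur in Theorem \ref{finiteentropy}.
\end{example}

\begin{example}
For Gaussian scale mixtures with observed scale and finite Fisher information, regularity is necessary for the uniform rate $O(1/N)$. Let $X$ have law $\N(0,Y)$ given $Y>0$, where $\E Y+\E Y^{-1}<\infty$. Then $M(W)=3\E Y^2+4\E Y^{-2}$.

For $w=0\cdots0$ and $w=1\cdots1$, the conditional laws of $W^w$ are Gaussian. Their variances $\sigma_w^2$ are, respectively, the arithmetic and the harmonic mean of $Y_1,\dots,Y_N$. With $T_w=\sigma_w^2/V(W^w)$, we have
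\[
2\D(W^w)=\E[T_w-1-\log T_w].
\]
If this is $O(1/N)$ for both words, then $\sqrt N(T_w-1)$ is tight. The numbers $V(W^w)$ lie in $[1/\E Y^{-1},\E Y]$. So $N^{-1/2}\sum_iY_i$ and $N^{-1/2}\sum_iY_i^{-1}$ are tight after centering.

Let $\varphi$ be the characteristic function of $Y$ or of $Y^{-1}$. Tightness gives $t>0$ with $|\varphi(t/\sqrt N)|^{2N}\ge1/2$ for all $N=2^n$. Thus $N(1-|\varphi(t/\sqrt N)|^2)\le\log2$, and Fatou's lemma shows that the variable has finite variance. Hence $M(W)<\infty$.
\end{example}

\appendix
\section{Some Properties of the Hadamard Transform}\label{app}

\begin{proof}[Proof of Proposition \ref{basic}]
By \eqref{hadamard} and induction, the transform is orthogonal. Each of its rows is a Kronecker product of $n$ vectors, each equal to $(\lambda,\mu)$ or $(\mu,-\lambda)$. This gives the statements about $v$. For centered i.i.d.\ vectors $\xi_i$, expanding the fourth power gives
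\begin{equation}\label{fourth}
\textstyle\E\big|\sum_iv_i\xi_i\big|^4\le3\E|\xi_1|^4 .
\end{equation}

1. Let $T=\sum_iv_i\eps_i$. Since $\hat X-T$ is a function of $\hat Y$, we have $\hat\eps=T-\E[T|\hat Y]$. Hence $V(\hat W)\preceq\Cov(T)=V(W)$. Given $\theta>0$, split $\eps$ into a bounded centered part and a centered part of $L^2$ norm at most $\theta$. By \eqref{fourth}, $\hat\eps$ is then the sum of a term bounded in $L^4$, uniformly over all descendants, and a term of $L^2$ norm at most $\theta$. This proves uniform integrability.

2 and 3. Fix $y_1,\dots,y_N$. The product density $F=\prod_if(x_i|y_i)$ belongs to $\mathbb W^{j,1}(\R^{Nd})$, where $j=1$ for statement 2 and $j=2$ for statement 3. Its weak derivatives vanish almost everywhere on $\{F=0\}$. Use the outputs as coordinates, and let $s$ be the coordinate $\hat X$. Then
\[
\textstyle\nabla_sF=-RF,\qquad\text{and for }j=2,\qquad\nabla_s^2F=\big(RR^T-\sum_iv_i^2\psi_i\big)F .
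\]
Integrating out the later outputs preserves $\mathbb W^{j,1}$ and commutes with $\nabla_s$. For almost every value of the earlier outputs, the resulting function of $s$ lies in $\mathbb W^{j,1}(\R^d)$ and is proportional to the conditional density of $\hat X$. Dividing by this function gives
\[
\textstyle\hat\rho=\E[R|\G],\qquad\hat\rho\hat\rho^T-\hat\psi=\E\big[RR^T-\sum_iv_i^2\psi_i\,\big|\,\G\big].
\]
These are the stated formulas. Since $\E RR^T=J(W)$, the other assertions of statement 2 follow, using statement 1 for the monotonicity of $\J$. By \eqref{fourth},
\[
\E|\hat\eps|^4\le48\E|\eps|^4,\qquad\E|\hat\rho|^4\le3\E|\rho|^4,\qquad\E|\hat\psi|^2\le2\E|\psi|^2+6\E|\rho|^4 .
\]
Hence $M(\hat W)\le48M(W)$.

4. For $\theta>0$, the function $\sqrt{f+\theta}$ has gradient $\nabla f/(2\sqrt{f+\theta})$. In the regular case its Hessian is
\[
\frac{\nabla^2f}{2(f+\theta)^{1/2}}-\frac{\nabla f\nabla f^T}{4(f+\theta)^{3/2}} .
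\]
These expressions vanish almost everywhere on $\{f=0\}$. Elsewhere they are dominated by $|\rho|\sqrt f$ and $(|\rho|^2+|\psi|)\sqrt f$, respectively, and these bounds lie in $L^2(dx)$ for almost every $y$. Letting $\theta\downarrow0$ proves the claim.
\end{proof}

\end{document}
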